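# A Linear-Time LP Bound for the Bounded Multiple-Class Knapsack Problem with Arbitrary Weights and Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bounded multiple-class knapsack problem, each item has a profit, a weight and a multiplicity. A selection of items must respect a capacity on its total weight and bounds on its total multiplicity in each class. Vanderbeck (2002) solved the LP relaxation in linear time, assuming that weights are proportional to multiplicities within each class. We remove this assumption. For arbitrary real data and any number of classes, the LP relaxation with $m$ items can be solved deterministically with $O(m)$ arithmetic operations and comparisons. The algorithm searches for the multiplier of the knapsack constraint using two-sided estimates of the capacity consumption, which are cheaper to maintain than its exact value. For any fixed number of knapsack constraints and of constraints per class, we also obtain the bound $O(m\log\log m)$, where earlier general bounds carry a power of $\log m$.

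**Keywords:** Knapsack problem, linear programming relaxation, linear-time algorithm, block-structured linear program.

## 1 Introduction

Enumerative algorithms for knapsack problems rely on linear programming bounds, and much work has gone into computing these bounds quickly. We consider a knapsack whose items fall into classes, each class having a resource of its own.

The classes are indexed by $i=1,\ldots,n$ and the items of class $i$ by $j=1,\ldots,n_i$. Item $(i,j)$ has profit $p_{ij}$, weight $w_{ij}$ and multiplicity $m_{ij}$. The number of items is $m=\sum_i n_i$. The problem is

$$\max\ \sum_{i}\sum_{j}p_{ij}\,x_{ij} \tag{1}$$

subject to

$$\sum_{i}\sum_{j}w_{ij}\,x_{ij}\le W, \tag{2}$$

$$a_i\le\sum_{j}m_{ij}\,x_{ij}\le b_i\qquad\text{for } i=1,\ldots,n, \tag{3}$$

$$x_{ij}\in\{0,1\}\qquad\text{for all }(i,j). \tag{4}$$

All data are arbitrary real numbers. The LP relaxation replaces (4) by $0\le x_{ij}\le1$. Time is measured in arithmetic operations and comparisons on a random access machine.

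Several familiar models are special cases. Dropping (3) gives the 0-1 knapsack problem. Setting $m_{ij}=1$ gives the bounded multiple-choice problem, and setting also $a_i=b_i=1$ gives the multiple-choice problem. The model BMCBKP of Vanderbeck (2002) allows general multiplicities but requires

$$w_{ij}=m_{ij}\,w_i \tag{5}$$

for a class weight $w_i$. Its LP relaxation is solved by a greedy algorithm in linear time, which extends results of Dantzig (1957) and Balas and Zemel (1980).

In Section 3, we prove that the LP relaxation of (1-4) can be solved in deterministic time $O(m)$ without assumption (5). In Section 4, we let (2) consist of $d$ constraints and (3) of $r$ constraints per class, and obtain time $O(m\log\log m)$ for fixed $d$ and $r$. Section 2 reviews earlier work and explains the difficulty.

## 2 Motivations

Assumption (5) says that a class bound and the knapsack capacity limit the same resource. It fails when the knapsack limits volume and each class has a budget. It is also lost, in general, when a cutting plane is aggregated with the knapsack constraint. The greedy rule then gives wrong answers. Take one class with $x_1+x_2\le1$, profits $(2,3)$, weights $(1,2)$ and $W=2$. The item with the better profit-to-weight ratio fills the class and yields 2, whereas the optimum is 3.

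Apart from (5), linear time is known for the multiple-choice problem (Dyer, 1984; Zemel, 1984). It is also known when the number of classes or the size of the classes is bounded (Megiddo and Tamir, 1993). Pisinger (2001) treats the bounded multiple-choice problem by Dantzig-Wolfe decomposition. The general model is a block-structured linear program, to which parametric search applies (Norton, Plotkin and Tardos, 1992). In this way, Cslovjecsek et al. (2021) obtain time $m\log^{O(1)}m$ for fixed $d$ and $r$. We know of no earlier bound of the form $o(m\log m)$ for arbitrary data, even when $d=r=1$.

The difficulty comes from having general weights and general multiplicities together. When (2) is dualized with a multiplier $\lambda$, the reduced profit of an item per unit of multiplicity is a line in $\lambda$, and each class is filled from its highest line downwards. To eliminate items, one needs to know where the critical item of the class lies relative to a reference line. With equal multiplicities, counting locates it approximately as soon as few lines cross the reference line, as in the ham-sandwich algorithm of Lo, Matoušek and Steiger (1994). With arbitrary multiplicities, a single crossing line may outweigh all the others. Excluding every crossing by median search takes logarithmically many evaluations, each of linear cost.

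We avoid these evaluations by a dichotomy (Proposition 1). On a given interval of multipliers, either a class can be reduced, or its capacity consumption can be estimated from a few partial sums, well enough to continue the search. A system of quotas then limits the work spent on intervals that miss the optimal multiplier.

Our reference lines come from the pairing construction of Megiddo (1984). Combining values obtained at different multipliers recalls selection in sorted lists (Frederickson and Johnson, 1982). Splitting intervals only on demand is a form of deferred data structuring (Karp, Motwani and Raghavan, 1988).

## 3 Linear-Time Algorithm for Computing the LP Bound

We first normalize the problem. A slack item of multiplicity $b_i-a_i\ge0$ turns (3) into an equation. Variables with negative multiplicity are complemented. A variable $x$ with zero multiplicity is moved to a new class $x+x'=1$, where $x'$ has zero profit and weight. Finally, each variable is scaled by its multiplicity. There are still $O(m)$ items, and each class $K$ now has constraints

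$$\sum_{k\in K}y_k=b,\qquad 0\le y_k\le u_k\quad(k\in K), \tag{6}$$

with profit $p_k$ and weight $w_k$ per unit of $y_k$. For $T\subseteq K$, write $u(T)=\sum_{k\in T}u_k$ and $w(T)=\sum_{k\in T}w_ku_k$. We assume $0\le b\le u(K)$, since otherwise the problem is infeasible. The *size* of a class, or of a set of classes, is its number of items.

Let $\pi_k(\lambda)=p_k-\lambda w_k$. A *$\lambda$-solution* of a set of classes maximizes $\sum_k\pi_k(\lambda)y_k$ subject to their constraints (6). Its *weight* is $\sum_kw_ky_k$. A $\lambda$-solution is found in linear time by a weighted median search in each class (Balas and Zemel, 1980). Breaking ties by $w_k$ gives a lightest or a heaviest one. We use two standard facts.

- **(M)** If $\lambda<\lambda'$, every $\lambda$-solution weighs at least as much as every $\lambda'$-solution.
- **(C)** If $\lambda'$ is close enough to $\lambda$, every $\lambda'$-solution is a $\lambda$-solution.

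The first follows by adding the two optimality inequalities. The second holds because a polytope has finitely many vertices.

### Estimates and trackers

An *estimate* for a set of classes is a triple $(\alpha,\beta,v)$ such that

- every $\lambda$-solution with $\lambda<\alpha$ weighs at least $v$, and
- every $\lambda$-solution with $\lambda>\beta$ weighs at most $v$.

We allow $\alpha>\beta$, and also $\alpha=+\infty$ or $\beta=-\infty$. By (M), we have an estimate whenever some $\alpha$-solution weighs at least $v$ and some $\beta$-solution weighs at most $v$. Estimates $(\alpha_h,\beta_h,v_h)$ for disjoint sets of classes have a *sum* $(\min\alpha_h,\max\beta_h,\sum v_h)$, which is an estimate for their union.

A *window* is a nonempty open interval $\Omega=(\omega^-,\omega^+)$. An estimate *fits* it if $\alpha>\omega^-$ and $\beta<\omega^+$. A sum fits if and only if all its terms do.

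A *tracker* is a procedure that is started with a window and reports an estimate that fits it. It may then be called repeatedly. Each call supplies a window that is contained in the previous one and that the last estimate does not fit. The tracker must report a new estimate that fits.

A *group* is a set of classes whose sizes $n_i$ all lie in $(s/2,s]$, for some power of two $s$. We construct a tracker for a group of size $N$ by induction on $N$. If $s=1$, there is only one feasible solution, of weight $v$ say, and $(+\infty,-\infty,v)$ fits every window. So let $s\ge2$. The tracker has two phases.

### First phase: reference lines

In class $i$, let $\sigma_i$ be a median of the weights. Form $\lfloor n_i/2\rfloor$ disjoint pairs $(k,l)$ with $w_k\ge\sigma_i\ge w_l$. The two lines of a pair are parallel or meet at one abscissa. Let $t$ be a median of these abscissae over the whole group, if there are any. If $t$ is in the window, compute the weight $v$ of a $t$-solution, report $(t,t,v)$, and wait for the next call.

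Let $\Omega_0$ be the window at this point. It does not contain $t$. Call a pair *ordered* if its lines are parallel or meet outside $\Omega_0$. At least half of the pairs are ordered. As $\lfloor n_i/2\rfloor\ge n_i/3$, the numbers $e_i$ of ordered pairs in the classes satisfy

$$\sum_i e_i\ge N/6. \tag{7}$$

An ordered pair has an upper and a lower item, which are weakly separated on $\Omega_0$ by a line $h-\sigma_i\lambda$. For nonparallel lines, we take the separating line through their intersection. Let $h_i$ be a median of these values $h$ in class $i$, chosen arbitrarily if $e_i=0$. The *reference line* of the class is $\ell_i(\lambda)=h_i-\sigma_i\lambda$.

Let $U_i$ consist of the upper items of the ordered pairs with $h\ge h_i$, and $L_i$ of the lower items of those with $h\le h_i$. These sets are disjoint, and each has at least $e_i/2$ items. On $\Omega_0$ we have $\pi_k\ge\ell_i$ for $k\in U_i$ and $\pi_k\le\ell_i$ for $k\in L_i$.

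Consider one class $K$ and drop the index $i$. At $\lambda\in\Omega_0$, item $k$ is *above*, *on* or *below* according to the sign of $\pi_k(\lambda)-\ell(\lambda)$. As an exception, an item whose line coincides with $\ell$ is declared always above if it is in $U$, and always below otherwise. Thus the items of $U$ are always above and those of $L$ are always below. An item is on for at most one $\lambda\in\Omega_0$, its *crossing point*.

For an interval or a point $I\subseteq\Omega_0$, let $A(I)$ be the set of items that are above throughout $I$, and $B(I)$ the set of those below throughout $I$. The class is *settled* on $I$ if

$$u(A(I))\ge b\qquad\text{or}\qquad u(B(I))\ge u(K)-b. \tag{8}$$

A class settled on $I$ is settled on every subinterval. A class with no crossing point in $I$ is settled on $I$. A point $\lambda$ is *high* for the class if $u(A(\lambda))>b$, *low* if $u(B(\lambda))>u(K)-b$, and *balanced* otherwise.

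**Proposition 1**

*(i) Suppose the class is settled on $I$. Reduce it by fixing $y_k=0$ on $L$ if the first inequality of (8) holds, and $y_k=u_k$ on $U$ otherwise. For every $\lambda\in I$, each $\lambda$-solution of the reduced class extends, with these values, to a $\lambda$-solution of the class.*

*(ii) If $\lambda$ is balanced, a $\lambda$-solution is obtained by filling $A(\lambda)$ and a common fraction of every item that is on.*

*(iii) Suppose the class is not settled on $I=[\alpha,\beta]$, and $\alpha,\beta$ are both high or both low. Let $T=A(I)$ in the first case and $T=K\setminus B(I)$ in the second. Then $(\alpha,\beta,v)$ is an estimate, where*

$$v=w(T)+\sigma\,(b-u(T)). \tag{9}$$

**Proof:** At $\lambda$, the greedy algorithm may take the items above first, then those on, and those below last. This gives (ii). It also gives a $\lambda$-solution that vanishes outside $A(\lambda)$ when $u(A(\lambda))\ge b$, and one that is full outside $B(\lambda)$ when $u(B(\lambda))\ge u(K)-b$. Hence the fixings in (i) preserve the optimal value.

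For (iii), suppose that both ends are high. As the class is not settled, $\alpha<\beta$ and $u(T)<b$. Take an $\alpha$-solution $y$ that vanishes outside $A(\alpha)$. Some item of $A(\alpha)$ is not full. Let $\mu$ be the largest value of $\pi_k(\alpha)$ among such items. Then $\mu\ge\ell(\alpha)$, and optimality gives $\pi_k(\alpha)\ge\mu$ whenever $y_k>0$. Put

$$\tau=\frac{\mu-\ell(\beta)}{\beta-\alpha}\ \ge\ \sigma,$$

and note that $w_k=(\pi_k(\alpha)-\pi_k(\beta))/(\beta-\alpha)$.

- If $k\in T$ and $y_k<u_k$, then $\pi_k(\alpha)\le\mu$ and $\pi_k(\beta)\ge\ell(\beta)$. So $w_k\le\tau$.
- If $k\notin T$ and $y_k>0$, then $k$ is above at $\alpha$ but not at $\beta$. Thus $\pi_k(\alpha)\ge\mu$ and $\pi_k(\beta)\le\ell(\beta)$. So $w_k\ge\tau$.

Therefore

$$\sum_{k\in T}(w_k-\tau)(y_k-u_k)+\sum_{k\notin T}(w_k-\tau)y_k\ge0,$$

which gives $\sum_kw_ky_k\ge w(T)+\tau(b-u(T))\ge v$. Changing the signs of $\lambda$, $w$ and $\sigma$ shows that some $\beta$-solution weighs at most $v$.

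If both ends are low, replace $y$ by $u-y$ and $b$ by $u(K)-b$, and change the signs of $p$, $w$ and $\ell$. This exchanges above and below, and it lowers the weight of every solution by $w(K)$. The high case then yields (9) with $T=K\setminus B(I)$. ∎

### Second phase: cells and delegation

The tracker maintains a partition of $\Omega_0$ into open intervals, the current *cells*, and the *cut points* between them. Initially $\Omega_0$ is the only cell, and its depth is 0. We *split* a cell at a median of the crossing points that it contains, taken over all items of the group, or at any point if there are none. This creates two cells of the next depth. A cell of depth $j$ thus contains the crossing points of at most $N/2^j$ items. Set

$$\varepsilon=2^{-10},\qquad D=\log_2s+10,\qquad q_j=\varepsilon N2^{-j/3}.$$

Cells of depth $D$ are *final* and are never split. A cell of depth $j<D$ has *quota* $q_j$. Every cell has a *load*, initially zero. We say that a class *crosses in* a cell if it has a crossing point there. Since $sN/2^D=\varepsilon N$,

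$$\text{the classes that cross in a given final cell have total size at most }\varepsilon N. \tag{10}$$

**Stored data.** For each cut point $t$ and each class, we store the sums of $u_k$ and of $w_ku_k$ over the items whose crossing point is less than, equal to, and greater than $t$. We do so separately for $w_k<\sigma$ and $w_k>\sigma$. We also store these sums for the items that are always above and always below. For cut points $\alpha\le\beta$, the set $A([\alpha,\beta])$ consists of

- the items that are always above,
- the items with $w_k<\sigma$ that cross before $\alpha$, and
- the items with $w_k>\sigma$ that cross after $\beta$.

The set $B([\alpha,\beta])$ has a symmetric description. Hence, at cut points, we can test (8), classify a point, and compute the weights in Proposition 1(ii) and (iii), all in constant time per class.

If a cell lies between a high and a low cut point of a class, we also store a balanced point $t$ of the cell and the weight of a $t$-solution. Such a point exists among the crossing points of the class, because the sets of high and of low points are open and disjoint, and the classification changes only at crossing points. To find it, test the median crossing point and, unless it is balanced, continue in the part that has one high and one low end.

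When a cell is split, the new sums are obtained from those at its left end and from the list of items crossing in it. The searches for balanced points take time linear in that list. Thus splitting a cell of depth $j$ takes time $O(n+N/2^j)$, where $n$ now denotes the number of classes in the group.

These data give an estimate $(\alpha,\beta,v)$ for any class that is not settled on an interval $[\alpha,\beta]$ between cut points. If some cut point in $[\alpha,\beta]$ is balanced, use Proposition 1(ii). If two consecutive ones are of opposite kinds, use the stored balanced point. Otherwise use Proposition 1(iii). The time is linear in the number of cut points.

**Delegation.** Each class is either *active* or *delegated*, and initially all are active. To delegate classes with a *domain* $\Delta=(\delta^-,\delta^+)$, we make copies of them. Unless stated otherwise, the classes are settled on $\Delta$ and the copies are reduced by Proposition 1(i). We divide the copies into groups by size. For each group we start a tracker, called a *child*, whose window is $\Omega\cap\Delta$.

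Suppose a child reports $(\alpha,\beta,v)$, and let $v_0$ be the weight fixed in reducing its classes. Then

$$\bigl(\min\{\alpha,\delta^+\},\ \max\{\beta,\delta^-\},\ v+v_0\bigr) \tag{11}$$

is an estimate for the original classes, and it fits $\Omega$. Indeed, let $\lambda<\min\{\alpha,\delta^+\}$. As $\alpha>\delta^-$, there is $\lambda'\in\Delta$ with $\lambda<\lambda'<\alpha$. By Proposition 1(i), some $\lambda'$-solution weighs at least $v+v_0$, and (M) applies. The other side is symmetric.

We also allow a degenerate domain, with $\delta^-=\delta^+=t$. The child is then simply the estimate $(t,t,v)$, computed directly for the original classes, and it is never called again.

**Updates.** The following update is run at the start of the second phase. It is run again at each call in which a cut point of the previous window lies outside the new one.

**Step 1:** Drop every child with $\delta^+\le\omega^-$ or $\delta^-\ge\omega^+$. Its classes are *returned*: they become active again, in their original form.

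**Step 2:** While $\Omega$ lies in a single current cell that is not final, split that cell. **If** $\Omega$ now lies in a final cell $Z$, **then** delegate all active classes with domain $Z$, leaving unreduced those that cross in $Z$, and end the update.

**Step 3:** Let $\alpha\le\beta$ be the first and last cut points in $\Omega$. The *end cells* are the current cell $Z^-$ ending at $\alpha$ and the current cell $Z^+$ beginning at $\beta$. Let $S$ be the set of active classes that are settled on $[\alpha,\beta]$. Unless both end cells are final, let $Z$ be a deepest non-final end cell. **If** $Z$ exists and the size of $S$ exceeds its quota, **then** split $Z$ and repeat Step 3.

**Step 4:** Delegate the classes of $S$. For a given class, $\delta^-$ is $\alpha$ if the class crosses in $Z^-$, and the left end of $Z^-$ otherwise. Define $\delta^+$ symmetrically. Classes with the same domain are delegated together. Compute an estimate $(\alpha,\beta,v)$ for the remaining active classes. Add the size of $S$ to the loads of both end cells, and split each non-final end cell whose load now exceeds its quota.

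The reductions in Step 4 are valid, because extending $[\alpha,\beta]$ across a cell in which the class does not cross changes neither $A$ nor $B$.

At each call, after the update if there is one, the tracker calls those children whose estimates (11) do not fit $\Omega$. These calls are legitimate: such a child has not been dropped, so $\Omega\cap\Delta$ is nonempty and the child's own estimate does not fit it. The tracker then reports the sum of the estimates for its children and for its active classes.

A call without an update needs no other work. The points $\alpha$ and $\beta$ of Step 4 are still in the window, so the estimate for the active classes still fits. No child has to be dropped, because the ends of domains are cut points or ends of $\Omega_0$. The tracker is therefore correct. Its running time depends on the following bounds.

**Proposition 2** *For any sequence of calls,*

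*(i) the returned classes, counted with repetition, have total size at most $11\varepsilon N$;*

*(ii) the number of cells of depth $j$ that are split is $O((j+1)2^{j/3})$.*

**Proof:** (i) Children created in Step 2 are never dropped. Consider a child created in Step 4 with end cells $Z^-,Z^+$, and dropped because $\delta^+\le\omega^-$. The window never extends beyond the right end of $Z^+$, so $\delta^+=\beta$. Hence the window now lies in $Z^+$, and all classes of the child cross in $Z^+$. Charge their size to $Z^+$. The other case is symmetric.

Every charged cell contains the last window, so at most one cell of each depth is charged. A cell of depth $j<D$ is charged at most its load. That load is at most $q_j$ before any addition, and by Step 3 each addition is at most $q_j$. So the charge is at most $2q_j$. All charges to a final cell occur at the first call whose window lies in it, and hence concern distinct classes. By (10), they total at most $\varepsilon N$. Since $\sum_j2^{-j/3}<5$, part (i) follows.

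(ii) Call a maximal period during which a class is active a *run*, and give it the size of the class. By (i), the runs have total size at most $2N$.

Step 2 splits only cells that contain the last window, hence at most one of depth $j$. The loads of all cells total at most $4N$, so Step 4 splits at most $4N/q_j$ cells of depth $j$.

For Step 3, it suffices by symmetry to count the splits of right end cells of depth $j$. There is at most one in each update, because within an update the right end cell is only replaced by one of its parts. Fix a run, and suppose that its class belongs to $S$ at $\rho$ of these splits. Number these splits, and the updates containing them, by $h=1,\ldots,\rho$. At split $h$, let $[\alpha_h,\beta_h]$ be the interval of Step 3 and $X_h$ the left end cell. By the choice of $Z$, the depth of $X_h$ belongs to $\{0,\ldots,j\}\cup\{D\}$.

Distinct cells of depth $j$ are disjoint, and $\omega^+$ never increases. Thus $\omega^+\le\beta_h$ from update $h+1$ onwards. Let $h<g<\rho$. The class is still active after update $g$, so it is not settled on the interval $[\alpha,\beta]$ used in Step 4 of that update. But it is settled on $[\alpha_h,\beta_h]$, and $\beta<\beta_h$. Consequently, at update $g$,

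$$\omega^-<\alpha<\alpha_h .$$

Suppose $h+2<\rho$. Taking $g=h+1$ shows that $X_h$ contains a cut point, and so has been split, before update $h+2$. Taking $g=h+2$ shows that the points just to the right of $\omega^-$ still lie in $X_h$ at that update. Hence $X_{h+2}$ is a proper subcell of $X_h$.

The cells $X_h$ with $h$ odd and $h<\rho$ therefore have strictly increasing depths. There are only $j+2$ possible depths, so $\rho\le2j+5$. At every split under consideration, $S$ has size greater than $q_j$. The number of these splits is thus at most $(2j+5)\,2N/q_j$, which proves (ii). ∎

**Proposition 3** *There are absolute constants $c_1,c_2$ such that, for any sequence of calls, the tracker of a group of size $N$ makes at most $c_1\sum_i\sqrt{n_i}$ reports and takes total time at most $c_2N$, including the time of its descendants.*

**Proof:** The case $s=1$ is clear, so let $s\ge2$. The delegated classes that are later returned, or are left unreduced in Step 2, have total size at most $12\varepsilon N$, by Proposition 2(i) and (10). Apart from these, class $i$ is passed to at most one recursive tracker, with size at most $n_i-e_i/2$. Let $n'$ range over the sizes of all the copies passed to recursive trackers. By (7),

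$$\sum n'\le\tfrac{11}{12}N+12\varepsilon N\le0.93\,N. \tag{12}$$

In particular, the induction on $N$ is well founded. Using $\sqrt{n_i}-\sqrt{n_i-e_i/2}\ge e_i/(4\sqrt s)$ and $\sqrt{n_i}\le n_i\sqrt{2/s}$, we also get

$$\sum\sqrt{n'}\le\sum_i\sqrt{n_i}-\frac{N}{24\sqrt s}+\frac{12\sqrt2\,\varepsilon N}{\sqrt s}\le\sum_i\sqrt{n_i}-\frac{N}{50\sqrt s}. \tag{13}$$

By Proposition 2(ii), the number of cut points is $R=O(s^{1/3}\log s)$. There are at most $R+1$ updates, since a cut point leaves the window only once. Every report of the second phase accompanies an update or a report of a child. By induction, the number of reports is at most $R+2+c_1\sum\sqrt{n'}$. As $R=O(\sqrt s)$ and $N/\sqrt s\ge\sqrt s/2$, inequality (13) gives the first claim for a large enough $c_1$.

We now bound the time spent outside recursive trackers, using $ns\le2N$.

- The first phase and the delegation of classes take $O(N)$.
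- The splits take $O\bigl(nR+\sum_j(j+1)2^{j/3}N2^{-j}\bigr)=O(N)$.
- Step 3 is executed $O(R)$ times, at a cost of $O(n+R)$ each. Each estimate in Step 4 costs $O(nR)$. The total is $O(nR^2)=O(N)$.
- An update uses at most four domains, so it creates $O(\log s)$ children. There are thus $O(R\log s)=O(\sqrt s)$ children in all. Scanning them and the cut points at each of the $O(N/\sqrt s)$ reports takes $O(N)$.

This time is therefore at most $c_3N$, with $c_3$ independent of $c_2$. By (12) and induction, the total time is at most $c_3N+0.93\,c_2N$. This is at most $c_2N$ when $c_2\ge c_3/0.07$. ∎

### The search for the multiplier

Divide all the classes into groups $G_0,G_1,\ldots$, where $G_j$ has parameter $s=2^j$ and size $N_j$. Start their trackers with the window $(0,\infty)$. For each $j$, store the sum of the estimates of $G_j,G_{j+1},\ldots$.

When the window shrinks, scan $j=0,1,\ldots$ until a stored sum fits or the groups are exhausted. Call the scanned trackers whose estimates do not fit, and recompute the scanned sums backwards. The overhead is $O(j+1)$, where $G_j$ is the last group called. By Proposition 3, the total overhead is $O(\sum_j(j+1)N_j2^{-j/2})=O(m)$. We thus have a tracker for the whole problem with total time $O(m)$.

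Whenever this tracker reports $(\alpha,\beta,v)$, set $\omega^-=\alpha$ if $v>W$, and $\omega^+=\beta$ otherwise. Stop if $\omega^-\ge\omega^+$. Otherwise call the tracker again, which is legitimate because the estimate no longer fits. The search ends, since the number of reports is bounded. Throughout, the following two properties hold.

- Every $\lambda$-solution with $\lambda>\omega^+$ weighs at most $W$.
- Either $\omega^-=0$, or every $\lambda$-solution with $\lambda<\omega^-$ weighs more than $W$.

If the search ends with $\omega^-=\infty$, the problem is infeasible, because $\lambda$-solutions have minimum weight for large $\lambda$. Otherwise let $\lambda^*=\omega^-$. By (C), a lightest $\lambda^*$-solution weighs at most $W$. If $\lambda^*=0$, it is optimal. If $\lambda^*>0$, then (C) also shows that a heaviest $\lambda^*$-solution weighs more than $W$. A convex combination of the two has weight exactly $W$, and it is optimal by complementary slackness. This proves our main result.

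**Proposition 4** *For arbitrary real data and any number of classes, the linear programming relaxation of (1-4) can be solved, or shown to be infeasible, in deterministic time $O(m)$.*

## 4 Several Knapsack and Class Constraints

Now let $w_{ij},W\in\mathbb R^d$ and $m_{ij},a_i,b_i\in\mathbb R^r$, for fixed $d,r\ge1$. The estimates of Section 3 depend on the ordering of the multipliers and are no longer available. Instead, we make exact evaluations cheaper by combining partition trees with parametric search, as Matoušek (1993) does for linear optimization queries. We then schedule the search so that a class pays, on average, a power of the logarithm of its own size rather than of $m$.

We use four published results. All dimensions in them are fixed, and all algorithms are deterministic.

**(a)** A linear program with bounded variables and a fixed number of other constraints can be solved in linear time (Megiddo and Tamir, 1993).

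**(b)** The position of an unknown point relative to at least half of $N$ given hyperplanes can be determined in time $O(N)$, by asking for its position relative to $O(1)$ suitably chosen hyperplanes (Megiddo, 1984).

**(c)** For each dimension $e\ge2$ there is $\gamma>0$ with the following property. If $2\le t\le N^\gamma$, then $N$ points in $\mathbb R^e$ can be partitioned in time $O(N\log t)$ into $O(t)$ parts of size $O(N/t)$. Each part is enclosed in a relatively open simplex, and any hyperplane meets, without containing, only $O(t^{1-1/e})$ of these simplices (Matoušek, 1992).

**(d)** Call an optimization algorithm *linear* if it accesses the objective vector only through sign tests of affine functions of that vector. Suppose a linear algorithm optimizes over a polytope in $T$ parallel steps on $\nu\ge2$ processors. Then a linear algorithm optimizes over a nonempty section of the polytope, obtained by fixing $r$ coordinates, in $O((T\log\nu)^{r+1})$ steps on $\nu$ processors (Cslovjecsek et al., 2021, Theorem 1 of the arXiv version, applied to a single translated block).

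**Proposition 5** *For fixed $d$ and $r$, the linear programming relaxation of (1-4) with $d$ knapsack constraints and $r$ constraints per class can be solved, or shown to be infeasible, in deterministic time*

$$O\Bigl(m+\sum_in_i\log\log(n_i+2)\Bigr)=O(m\log\log m).$$

**Proof:** Add bounded slack items so that all constraints are equations, and check the feasibility of each class by (a). Write $z_k$ for the column of item $k$, consisting of its profit, weights and multiplicities. For class $i$, with item set $K_i$, put

$$Z_i=\Bigl\{\sum_{k\in K_i}x_kz_k:\ 0\le x_k\le1\Bigr\},$$

and let $P_i$ be the section of $Z_i$ in which the last $r$ coordinates equal $b_i$. Let $c(\lambda)=(1,-\lambda,0)$ and $g_i(\lambda)=\max_{z\in P_i}c(\lambda)\cdot z$. The Lagrangian dual is to minimize $\lambda\cdot W+\sum_ig_i(\lambda)$ over $\mathbb R^d$. For $j\ge1$, let group $j$ consist of the classes with $2^{j-1}\le n_i<2^j$.

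*Preprocessing.* An objective $c$ is maximized over $Z_i$ by the sum of the columns with $c\cdot z_k>0$. Append the index $k$ to $z_k$ as an extra coordinate, so that the points are distinct and $e=d+r+2$. For a class in group $j$, apply (c) with $t=j^{\kappa}$, where the constant $\kappa$ is chosen below, and store the column sum of each part. Classes too small for (c) have bounded size and need no preprocessing. This takes time $O(n_i\log\log(n_i+2))$ per class.

Given $c$, test each simplex against the hyperplane $c\cdot z=0$. Test the columns individually only in those parts whose simplex is met by the hyperplane but not contained in it. With parallel prefix sums, this is a linear algorithm with $O(j)$ steps on $O(2^j/j^{\kappa/e})$ processors. Apply (d) and simulate the result sequentially. We obtain a *procedure* that outputs a maximizer of $c(\lambda)\cdot z$ over $P_i$. It accesses $\lambda$ only through $T_j=O(j^a)$ rounds of affine sign tests, where $a=2r+2$. As $a$ does not depend on $\kappa$, we can choose $\kappa$ so that its total work is at most

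$$Q_j=O\bigl(2^j/j^{d(a+3)}\bigr). \tag{14}$$

*The recursive search.* We describe a routine whose input consists of an affine subspace $\Lambda\subseteq\mathbb R^d$, a set $J$ of classes, an affine function $f$, and a maximum $M_0$ of finitely many affine functions, one of which is constant. Put

$$\Phi=\max\Bigl\{M_0,\ f+\sum_{i\in J}g_i\Bigr\}.$$

The routine extends $M_0$ by functions of the form $f(\lambda)+\sum_{i\in J}c(\lambda)\cdot z^i$, with $z^i\in P_i$. It returns when the resulting maximum $M$ satisfies $\min_\Lambda M=\min_\Lambda\Phi$. Note that $M_0\le M\le\Phi$ at all times.

If $\Lambda$ is a point, we run the procedures at that point and add the resulting function. Otherwise we maintain a number $\phi\ge\min_\Lambda\Phi$, initially $+\infty$, and the convex set

$$C=\{\lambda\in\Lambda: M(\lambda)<\phi\}.$$

This set only shrinks. If it becomes empty, then $\min_\Lambda M\ge\phi\ge\min_\Lambda\Phi$ and we return. We simulate the procedures of the classes in $J$, giving only answers that are correct throughout $C$.

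To locate $C$ relative to a hyperplane $H$ of $\Lambda$, call the routine on $H$. Pass to it the unfinished classes, the current $M$, and the function $f(\lambda)+\sum c(\lambda)\cdot z^i$, where the sum is over the outputs of the finished classes. The target $\Phi'$ of this call equals $\Phi$ on $C$ and is at least $M$ everywhere. Hence, if $\phi'=\min_H\Phi'$ is less than $\phi$, it is attained in $C$ and is a value of $\Phi$. We may therefore replace $\phi$ by $\min\{\phi,\phi'\}$. With the extended $M$, the new set $C$ misses $H$. It is empty or lies strictly on one side of $H$, and a linear program in fixed dimension tells which. This answers the questions asked in (b).

When all procedures have finished, we add the function formed from their outputs. Then $M=\Phi$ on the last set $C$, and $M\ge\phi$ on the rest of $\Lambda$. So $\min_\Lambda M=\min_\Lambda\Phi$, as required.

*The schedule.* An *epoch* of group $j$ starts afresh the procedures of all its unfinished classes, say $h$ of them. In each round, we pool their tests and answer directly those that are constant on $\Lambda$. We then apply (b) $\lceil\log_2(2T_jQ_j)\rceil=O(j)$ times, which leaves at most $h/(2T_j)$ tests unanswered. A class with an unanswered test leaves the epoch. After $T_j$ rounds, at least half of the $h$ classes have finished. The epoch makes $O(j^{a+1})$ recursive calls. The simulation and the halvings take time $O(hQ_j)$.

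In stage $t=1,2,\ldots$, we run one epoch for each unfinished group $j\le t$. Stage $t$ makes $O(t^{a+2})$ recursive calls. At the start of stage $t\ge j$, at most a fraction $2^{j-t}$ of group $j$ is unfinished. The average number of recursive calls in which a class of group $j$ takes part is therefore

$$O\Bigl(\sum_{t\le j}t^{a+2}+\sum_{t>j}2^{j-t}t^{a+2}\Bigr)=O(j^{a+3}).$$

By induction on $k=\dim\Lambda$, the cost per class of group $j$ is $O(Q_j\,j^{k(a+3)})$. By (14), these costs total $O(m)$ for $k=d$. Each call has $O(\log m)$ stages. The number of calls, the number of affine functions, and the cost of the linear programs in fixed dimension are thus all $\log^{O(1)}m$.

*The primal solution.* Start the routine with $\Lambda=\mathbb R^d$, all classes, $f=\lambda\cdot W$, and the constant $M_0=-1-\sum|p_{ij}|$. If the minimum found equals $M_0$, weak duality shows that the problem is infeasible. Otherwise, by linear programming duality, a convex combination of at most $d+1$ of the added functions is constant and equal to the minimum.

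We keep all outputs of the procedures, so the points $z^i$ defining these functions can be retrieved. The same combination of them gives points $\bar z^i\in P_i$. Their weights sum to $W$, and their profits sum to the dual minimum. Finally, (a) expresses each $\bar z^i$ as $\sum_{k\in K_i}x_kz_k$ with $0\le x_k\le1$, in time $O(n_i)$. The resulting $x$ is optimal. ∎

Both results are worst-case bounds with large constants, and we have not tested the algorithms computationally. The bound of Proposition 4 is optimal up to a constant factor. We do not know whether the factor $\log\log m$ in Proposition 5 can be removed when $d\ge2$ or $r\ge2$.
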